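# Bounded Reconstruction Loss Makes Gaussian-Noise Disentanglement Stable in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Disentangled Information Bottleneck (DisenIB) adds Gaussian noise of fixed covariance to a style feature and drives the noisy code $S$ towards independence from the label $Y$. In a wide bottleneck this need not disentangle the feature itself, because the noise can conceal the label. We prove that the reconstruction term prevents such concealment, even when that term is far from zero. For all $B$ and $\delta$ there is an $\epsilon>0$ with the following property. If a discrete input $X$ satisfies $H(X|S,Y)\le B$ and $I(S;Y)\le\epsilon$, then with probability $1-\delta$ the noise-free feature lies within $\delta$ noise standard deviations of a vector that is exactly independent of $Y$. The threshold $\epsilon$ does not depend on the width, the network, or the number of inputs or classes. This is a stability theorem for Gaussian deconvolution that needs no bound on the dimension or the number of components, and no separation. For continuous inputs with bounded denoising error, near-independence persists at every fixed smaller noise level. The proof uses the Gaussian correlation inequality and gives no explicit $\epsilon$. When the reconstruction loss is bounded at a fixed larger noise level, we determine the threshold: $\log\log(1/\epsilon)=\Theta(B/\delta)$ for $B\ge1$ and small $\delta$. Stability fails if the loss is bounded only at a smaller noise level, or if the noise variance depends on the input.

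## 1 Introduction

The information bottleneck (Tishby, Pereira, and Bialek 1999) describes a representation by the information it keeps and the information it drops. For a deterministic network these quantities are usually infinite or piecewise constant (Saxe et al. 2018; Amjad and Geiger 2020). Neural implementations therefore add Gaussian noise to the features and apply the objective to the noisy code (Alemi et al. 2017; Goldfeld et al. 2019).

Pan et al. (2021) obtain compression from supervised disentangling. They encode an input $X$ with label $Y$ into a content code $T$ and a style code $S$ by minimizing

$$\mathcal L_{\rm DisenIB}=-I(T;Y)-I(X;S,Y)+I(S;T).\tag{1}$$

Up to a constant, this is the sum of $H(Y|T)$, the reconstruction loss $H(X|S,Y)$, and $I(S;T)$. The first and third terms control the label information in the style code:

$$I(S;Y)\le H(Y|T)+I(S;T).\tag{2}$$

Their style code is a network output $E_{\rm s}(X)$ plus $\mathcal N(0,\sigma^2I)$ noise.

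The purpose of the method is to separate the label from the other aspects of the data. A small value of $I(S;Y)$, however, has two explanations. The network may have removed the label, or the noise may be covering it. The distinction matters because the noise-free feature is often what is used downstream. Locatello et al. (2019) found that independence penalties on sampled codes can leave the mean codes correlated.

For a fixed width, classical deconvolution rules out the second explanation as $I(S;Y)\to0$. That guarantee deteriorates with the width, and no width-free guarantee follows from $I(S;Y)$ alone. We show that the other half of DisenIB supplies what is missing: the reconstruction loss can take the place of the dimension. Our contributions are as follows.

- We prove that every finite bound on $H(X|S,Y)$ makes disentanglement of the noisy code transfer to the noise-free feature, uniformly over widths, data distributions and networks (Theorem 2). The bound may be large, so the input need not be recoverable. A weaker hypothesis, which allows continuous inputs, gives transfer to every fixed smaller noise level.
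- When reconstruction is measured at a larger noise level than independence, we give explicit doubly exponential thresholds (Theorem 3). For a fixed ratio of the two noise levels, they are optimal up to the constant in the upper exponent (Theorem 1).
- We show that DisenIB, which uses one noise level for both terms, is the borderline case. Transfer fails if independence is measured at the larger noise level. It also fails for encoders with learned variances.

Section 2 states the results and Section 3 relates them to earlier work. Section 4 gives the examples that mark their limits. The three theorems are proved in the supplementary material.

## 2 Methodology

We first show how well noise can hide a label. We then define the stability property that excludes this, and establish it under bounded reconstruction loss.

### 2.1 The Noise-Injection Gap

Let $Y$ be a discrete label, not necessarily a function of $X$. Let $A=E_{\rm s}(X)/\sigma\in\mathbb R^K$, where $E_{\rm s}$ is any measurable map. With an independent standard Brownian motion $W$, put

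$$S_t=A+W_t/t,\qquad t>0.$$

Thus $S_t$ is the feature plus $\mathcal N(0,I/t)$ noise, and $S_s$ is a degraded version of $S_t$ for $s<t$. The DisenIB code is $S=S_1$. Logarithms are natural.

We cannot expect $I(A;Y)$ to be small, since an arbitrarily small perturbation of $A$ can encode the label. The appropriate conclusion is geometric.

**Definition 1.** The feature $A$ is *$\delta$-disentangled* if, on an extension of the probability space, there is a random vector $\tilde A$ independent of $Y$ with $\Pr[\,|A-\tilde A|>\delta\,]\le\delta$.

Every 1-Lipschitz probe $g:\mathbb R^K\to[0,1]$ then satisfies $\mathbb E\,\big|\mathbb E[g(A)|Y]-\mathbb Eg(A)\big|\le4\delta$. At positive noise levels we measure the visibility of the label by

$$\operatorname{Leak}(t)=\sum_{y,y'}p(y)p(y')\,\mathrm{TV}\big(P_{S_t|Y=y},P_{S_t|Y=y'}\big).$$

Pinsker's inequality gives $\operatorname{Leak}(1)\le\sqrt{2I(S;Y)}$. The following theorem shows that noise can hide a label extremely well at a modest cost (see supplementary for proof).

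**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $B\ge1$, $0<\delta\le c$ and $t\ge32$, each of the following holds for some finite input $X$, some uniform binary label that is a function of $X$, and some encoder.*

*(a) $H(X|Y)\le B$ and $I(S;Y)\le\exp(-e^{cB/\delta})$, but $A$ is not $\delta$-disentangled.*

*(b) $\mathbb E|A|^2\le B$ and $I(S;Y)\le\exp(-e^{cBt/\delta})$, but $\operatorname{Leak}(t)>\delta$.*

Letting $B\to\infty$ shows that no positive threshold on $I(S;Y)$ alone works for all encoders.

### 2.2 Stability Property

Pan et al. call an objective consistent when near-optimal values force near-optimal information quantities. We ask in the same spirit that the information quantities control the feature.

**Definition 2 (Stability).** A family of triples $(X,Y,A)$ is *stable* if for every $\delta>0$ there is an $\epsilon>0$ such that, throughout the family,

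$$I(S;Y)\le\epsilon\ \Longrightarrow\ A\text{ is }\delta\text{-disentangled}.$$

For continuous inputs, $H(X|S,Y)$ is typically infinite. We therefore also use

$$D=I(A;S_2\,|\,S_1,Y),$$

the information about the feature in a second, independent noisy copy of it. Write $\operatorname{mmse}(t|Y)=\mathbb E\,|A-\mathbb E[A|S_t,Y]|^2$. By the I-MMSE identity (Guo, Shamai, and Verdú 2005),

$$D\le\min\Big\{H(X|S,Y),\ \tfrac12\operatorname{mmse}(1|Y),\ \tfrac K2\log2\Big\}.\tag{3}$$

In particular, suppose that $x\mapsto E_{\rm s}(x)/\sigma$ is $L$-Lipschitz and that $X$ can be reconstructed from $(S,Y)$ with mean squared error $\ell$. Then $D\le L^2\ell/2$.

### 2.3 Stability of DisenIB

The following is our main result (see supplementary for proof).

**Theorem 2.** *Let $B\ge1$.*

*(a) The family of all triples with discrete $X$ and $H(X|S,Y)\le B$, over all dimensions and label sets, is stable.*

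*(b) For every $t\ge2$ and $\delta\in(0,1)$ there is an $\epsilon=\epsilon(B,t,\delta)>0$ such that, for arbitrary $X$ and in every dimension, $D\le B$ and $I(S;Y)\le\epsilon$ imply $\operatorname{Leak}(t)\le\delta$.*

By Eq. (2), this applies directly to DisenIB. Consider any sequence of models, with growing widths and data sets, in which $H(Y|T)$ and $I(S;T)$ tend to zero while $H(X|S,Y)$ stays bounded. Their noise-free style features are $\delta$-disentangled with $\delta\to0$.

We outline the proof. The bound on $D$ confines most of the posterior of $A$ to a bounded number of balls of bounded radius. These balls can be arbitrarily far apart, and they change from one noise sample to the next. An imbalance between the classes near the true feature might therefore be cancelled by distant balls.

We split the distant part of the prior into groups, each of which usually has little posterior weight. The event that a group has little weight, relative to the true feature, is convex in the noise. The Gaussian correlation inequality then shows that all groups have little weight simultaneously, with a probability that does not depend on the dimension. On that event the cancellation is unavailable, and the problem reduces to one of bounded dimension.

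Theorem 2 gives no explicit threshold. We obtain one if reconstruction tolerates slightly more noise (see supplementary for proof).

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $B\ge1$, $\delta\in(0,1)$, $t\ge2$ and $\theta\in(0,\frac12]$, in every dimension.*

*(a) If $X$ is discrete, $H(X|S_{1-\theta},Y)\le B$ and $I(S;Y)\le\exp(-\theta^{-1}e^{CB/\delta})$, then $A$ is $\delta$-disentangled.*

*(b) If $\operatorname{mmse}(1-\theta\,|Y)\le B$ and $I(S;Y)\le\exp(-\theta^{-1}e^{CBt/\delta})$, then $\operatorname{Leak}(t)\le\delta$.*

The examples of Theorem 1 satisfy these reconstruction hypotheses at every noise level. Hence, for fixed $\theta$ and in the parameter range of Theorem 1, the largest valid thresholds satisfy

$$\log\log\frac1\epsilon=\Theta\Big(\frac B\delta\Big)\ \text{ in (a)},\qquad \log\log\frac1\epsilon=\Theta\Big(\frac{Bt}\delta\Big)\ \text{ in (b)}.$$

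## 3 Relation to Prior Work

### 3.1 Supervised Disentangling

The consistency theorem of Pan et al. (2021) concerns mutual informations of the stochastic codes when the entire objective is near its minimum. Dang et al. (2023) prove a guarantee of this type for a related objective. Wang et al. (2025) study optimal shared and specific codes when exact minimal sufficiency is unattainable. Simai, Ravfogel, and Shaham (2026) use a Lipschitz inverse to pass from a small reconstruction error to recovery of the complementary factor. Our question is what the information terms imply about the feature beneath the noise, when the reconstruction loss is merely bounded.

### 3.2 Deconvolution and Gaussian Mixtures

For a uniform binary label, Theorem 2(a) has the following form. Let $\mu_0,\mu_1$ be discrete priors, each with expected posterior entropy at most $B$ under standard Gaussian noise. If their Gaussian convolutions are close in total variation, then $\mu_0$ and $\mu_1$ are close in Prokhorov distance, with a modulus depending only on $B$.

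The earlier inverse bounds that we know of fall into three groups.

- Nonparametric bounds depend on the dimension (Carroll and Hall 1988; Fan 1991; Nguyen 2013).
- Dimension-free bounds for finite mixtures depend on the number of components (Liu and Moitra 2021; Bakshi et al. 2022; Doss et al. 2023).
- Other bounds assume or depend on a separation between components (Regev and Vijayaraghavan 2017; Zhang and Meilă 2023; Nguyen et al. 2026).

These works give much better rates in their own settings, and several allow unequal covariances. Theorem 2 requires none of the three parameters to be controlled. By Eq. (3), part (b) covers bounded dimension and boundedly many components under a single hypothesis.

Several ingredients of our proofs are known. Theorem 1 combines the indeterminate moment problem of Stieltjes (1894) with moment-matching priors, as used by Wu and Yang (2016). Theorem 2 uses the random hash of Datar et al. (2004) and the inequality of Royen (2014). Its decomposition into localized pieces is in the spirit of concentration-compactness (Lions 1984). Theorem 3 conditions on a noisier observation, as in stochastic localization (El Alaoui and Montanari 2022), and then applies dimension reduction and classical Fourier deconvolution.

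## 4 Examples

### 4.1 Behavior at the Critical Noise Level

Let $X=A$ be uniform on $\{\pm d\}^K$, and let $Y$ be the product of the signs. Write $\phi$ and $q$ for the standard normal density and upper tail. Fix $\lambda>0$ and choose $d$ so that $Kq(d)=\lambda$. The difference of the two class densities factors over the coordinates, so their total variation distance at level $t$ is

$$\big(1-2q(d\sqrt t)\big)^K\ \xrightarrow{K\to\infty}\ \begin{cases}0,&t<1,\\ e^{-2\lambda},&t=1,\\ 1,&t>1.\end{cases}$$

The reconstruction loss at $t=1$ stays bounded. For a standard normal $Z_1$, the substitution $u=d(d+Z_1)$ gives

$$H(X|S)=K\,\mathbb E\log\big(1+e^{-2d(d+Z_1)}\big)\le\frac{K\phi(d)}d\int_{\mathbb R} e^u\log(1+e^{-2u})\,du\ \to\ \pi\lambda .$$

For every fixed $\theta>0$ we have $I(S_{1-\theta};Y)\to0$, although the two classes are at distance $2d\to\infty$. Thus Theorem 2 is false if independence is measured at any fixed larger noise level than reconstruction. Moreover, $H(X|S_{1-\theta},Y)\to\infty$. This family therefore satisfies the reconstruction hypothesis of Theorem 2(a), but not that of Theorem 3(a) for any fixed $\theta$.

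### 4.2 Learned Variances

Theorem 2(a) also fails when the noise variance may depend on the input, even for $K=1$ and $I(S;Y)=0$.

Let $p>0$ be integrable, with $\log p$ $L$-Lipschitz. Fix a shift $\alpha$, put $x_j=(j+\alpha)/L$, and set $g(x)=\sum_{j\in\mathbb Z}p(x_j)\,\phi(L(x-x_j))$. Since $p(x_j)/p(x)$ lies between $e^{\pm L|x-x_j|}$, there are absolute constants with $c_1p\le g\le c_2p$ and $|g'|\le c_3Lp$. Hence $p-g/(2c_2)$ lies between $p/2$ and $\beta p$, for an absolute $\beta<1$. Its logarithm is $c_4L$-Lipschitz, for an absolute integer $c_4$.

Iterate this step from $p(x)=e^{-|x|}/2$ and $L=1$. The result expresses the Laplace density as a countable mixture of Gaussians, indexed by the step $k$ and the position $j$. The index has finite entropy, because $k$ and $\log(1+|j|)$ have finite means.

Use $\alpha=0$ for one class and $\alpha=\sqrt2$ for the other, and let $X$ consist of the class and the index. Then $S$ is exactly independent of $Y$, and $H(X)<\infty$. The means are rational in one class and irrational in the other. Their laws differ, so the mean feature is not $\delta$-disentangled for small $\delta$.

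## 5 Conclusion

With Gaussian noise of fixed covariance, a bounded reconstruction loss ensures that a nearly label-independent code comes from a nearly disentangled feature, whatever the width of the bottleneck. With a noise margin, the required precision is doubly exponential in the loss, and this cannot be improved. The results concern exact information terms, not their adversarial estimates. We have not determined the optimal threshold when both terms use the same noise level: Theorem 2 shows that it is positive, and Theorem 1 shows that it is at least doubly exponentially small.

---

# Supplementary Material

Section 1.1 fixes notation, Sections 1.2–1.4 prove Theorems 1–3, and Section 1.5 contains the auxiliary lemmas.

## 1. Proofs

### 1.1. Notation and Standard Facts

We write $\gamma$ for the standard Gaussian measure on the Euclidean space at hand, $Z\sim\gamma$, and $\mathbb B(a,r)$ for a closed ball. Let $\varphi_t$ be the density of $\mathcal N(0,I/t)$. For a finite signed measure $\rho$, define

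$$N_t(\rho)=\int|\rho*\varphi_t|=\mathbb E\,\Big|\int e^{\sqrt t\langle b,Z\rangle-t|b|^2/2}\,\rho(db)\Big|.$$

This norm is translation invariant, nondecreasing in $t$, and at most the total mass of $|\rho|$. For an orthogonal projection $P$, marginalization gives $N_t(P_\#\rho)\le N_t(\rho)$, and $N_t(P_\#\rho)$ may be computed within the range of $P$.

Let $A\sim\mu$ and $|h|\le1$, and let $\pi$ be the posterior of $A$ given $S_s$, where $s<t$. Independence of Brownian increments gives

$$N_t(h\mu)=\mathbb E\,\big|\mathbb E[h(A)|S_t]\big|=\mathbb E\,N_{t-s}(h\pi).\tag{S1}$$

We use three published facts.

- **I-MMSE.** The function $\operatorname{mmse}(u)=\mathbb E|A-\mathbb E[A|S_u]|^2$ is nonincreasing, and $I(A;S_t|S_s)=\frac12\int_s^t\operatorname{mmse}(u)\,du$ for $0<s<t$. No moment assumption is needed, since the identity is applied to the posterior given $S_s$, which has Gaussian tails. Hence
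$$\tfrac{t-s}2\operatorname{mmse}(t)\le I(A;S_t|S_s)\le\tfrac{t-s}2\operatorname{mmse}(s).\tag{S2}$$
- **Gaussian correlation inequality** (Royen 2014). Closed convex sets $W_1,W_2$ that are symmetric about the origin satisfy $\gamma(W_1\cap W_2)\ge\gamma(W_1)\gamma(W_2)$.
- **Jensen–Shannon bound.** The mutual information between a uniform bit and an observation is at most the total variation distance between the two conditional laws.

**Reduction to two classes.** Let $\mu_y$ be the law of $A$ given $Y=y$. To a pair $(y,y')$ associate $\mu=\frac12(\mu_y+\mu_{y'})$ and the function $h$, $|h|\le1$, defined by $h\mu=\frac12(\mu_y-\mu_{y'})$. A subscript $\mu$ marks quantities computed under this prior, and $\mathbb E_{y,y'}$ averages over two independent labels. Then

$$\operatorname{Leak}(t)=\mathbb E_{y,y'}N_t(h\mu).$$

Let $J$ be the fair bit that selects between $\mu_y$ and $\mu_{y'}$. Since $H(J)=\log2\le B$, the chain rule gives

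$$\begin{aligned}D\le B&\ \Longrightarrow\ \mathbb E_{y,y'}I_\mu(A;S_2|S_1)\le2B,\\ H(X|S_s,Y)\le B&\ \Longrightarrow\ \mathbb E_{y,y'}H_\mu(A|S_s)\le2B.\end{aligned}\tag{S3}$$

### 1.2. Proof of Theorem 1

*Proof.* Consider Stieltjes's densities on $(0,\infty)$,

$$w_\pm(\lambda)=\tfrac1{24}e^{-\lambda^{1/4}}\big(1\pm\sin\lambda^{1/4}\big).$$

All their moments agree, because $\int_0^\infty v^{4k+3}e^{-(1-i)v}dv=(4k+3)!/(-4)^{k+1}$ is real. Their common mean is $840$.

Given $Y=\pm$, draw $\lambda\sim w_\pm$. Then draw $V\in\{0,1\}^K$ with independent Bernoulli$(\min\{1,\lambda/K\})$ coordinates. Set $X=(V,Y)$ and $A=dV$, where $e^{d^2}\le\sqrt K$.

As $K\to\infty$, the number of ones in $V$ converges in law to a Poisson mixture. The two mixtures differ, by uniqueness of Laplace transforms. So there is an absolute $\delta_0>0$ such that, for large $K$, the two class laws of $V$ are at total variation distance at least $\delta_0$.

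Next we bound the distance between the class laws of $S$. Put $\lambda_0=K^{1/4}/2$ and $\xi_i=e^{dz_i-d^2/2}-1$. Given $\lambda\le\lambda_0$, the density of $S$ with respect to $\gamma$ is

$$\prod_{i=1}^K\Big(1+\frac{\lambda\xi_i}K\Big)=\sum_k\lambda^kK^{-k}e_k(\xi),$$

where $e_k$ is the elementary symmetric polynomial. Under $\gamma$ we have $\mathbb Ee_k^2=\binom Kk(e^{d^2}-1)^k\le K^{3k/2}$, so $\mathbb E|K^{-k}e_k|\le(2\lambda_0)^{-k}$. With $w=(w_+-w_-)/2$, it follows that

$$\mathrm{TV}(P_{S|+},P_{S|-})\le\int_{\lambda_0}^\infty|w|+\sum_{k\ge0}2^{-k}\Big|\int_0^{\lambda_0}(\lambda/\lambda_0)^k\,w\,d\lambda\Big|.$$

Let $v_0=\lambda_0^{1/4}$. The terms with $k>v_0/8$ sum to at most $2^{1-v_0/8}$. For $k\le v_0/8$, the vanishing moments let us integrate over $(\lambda_0,\infty)$ instead. Since $(v/v_0)^{4k}\le e^{v/2}$, that integral is at most $\int_{v_0}^\infty v^3e^{-v/2}dv$, which also bounds the first term. Thus, for large $K$,

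$$\mathrm{TV}(P_{S|+},P_{S|-})\le\exp(-K^{1/17}).$$

Finally, keep $V$ with probability $p=8\delta/\delta_0$ and replace it by $0$ otherwise. This multiplies every total variation distance between the classes by $p$, and gives

$$I(S;Y)\le\exp(-K^{1/17}),\qquad \mathbb E|A|^2\le840\,pd^2,\qquad H(X|Y)\le\log2+840\,p\log K.$$

Let $c_1$ be a small absolute constant. Choose $c$ so small that $p\le1$ and the values of $K$ below are large.

(a) Take $d=1$ and $K=\lfloor e^{c_1B/\delta}\rfloor$, so that $H(X|Y)\le B$. If $A$ were $\delta$-disentangled, rounding $\tilde A$ would recover $V$ with probability at least $1-\delta$. The class laws of $V$ would then be within $2\delta$ of each other. They are at least $8\delta$ apart.

(b) Take $K=\lfloor e^{c_1Bt/\delta}\rfloor$ and $d^2=16t^{-1}\log K$. Then $e^{d^2}\le\sqrt K$ and $\mathbb E|A|^2\le B$. Thresholding the coordinates of $S_t$ recovers $V$ except with probability $Ke^{-td^2/8}=1/K$. Hence $\operatorname{Leak}(t)\ge\frac p2(\delta_0-2/K)>\delta$. $\square$

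### 1.3. Proof of Theorem 2

For a finite measure $\omega$ on $\mathbb R^K$, put

$$\omega_z(db)=e^{\langle b,z\rangle-|b|^2/2}\,\omega(db),\qquad F(z)=\omega_z(\mathbb R^K).$$

Given parameters $(M,\eta,m,r)$, call $z$ *regular* if both of the following hold:

- $F(z)\le M$;
- outside some $m$ balls of radius $r$ with rational centres, $\omega_z$ has mass at most $\eta$.

Rational centres allow the balls to be chosen measurably in $z$. Call $\omega$ *$(M,\eta,m,r)$-regular* if the regular points have $\gamma$-measure at least $0.99$.

*Proof.* The main step is the following claim.

**Claim.** *For $B\ge1$, $t\ge2$ and $\delta\in(0,1)$ there is an $\epsilon_0(B,t,\delta)>0$ such that, in every dimension, $I_\mu(A;S_2|S_1)\le B$, $|h|\le1$ and $N_1(h\mu)\le\epsilon_0$ imply $N_t(h\mu)\le\delta$.*

Let $\pi_S$ be the posterior given $S$. We choose constants in the following order.

1. By Lemma 1, choose $r_0,m_0$ such that $4B/r_0^2\le10^{-4}\delta$ and the event $\mathcal E_1=\{\pi_S(\mathbb B(A,r_0))<1/m_0\}$ has probability at most $10^{-4}\delta$. Put $M=400m_0$.
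2. Define $\eta$ by $5003\,e^{(t+2)r_0^2}\eta=(\delta/4)^2$.
3. By Lemma 1 and Markov's inequality, choose $m,r$ such that, outside an event $\mathcal E_2$ of probability at most $10^{-4}\delta$, some $m$ balls of radius $r$ with rational centres carry all but $\eta/M$ of $\pi_S$.
4. Take $\epsilon_1$ from Lemma 5 for these parameters, and put $\epsilon_0=\delta\epsilon_1/4$.

Call $a$ *good* if $\mu(\mathbb B(a,r_0))>0$ and, conditionally on $A=a$, each $\mathcal E_i$ has probability at most $1/400$ and $|\int h\,d\pi_S|$ has mean at most $\epsilon_1$. By Markov's inequality, $A$ is good except with probability $0.08\delta+0.25\delta$.

Fix a good $a$. Translate $\mu$ and $h$ so that $a$ is the origin, and let $\omega=\mu/\mu(\mathbb B(0,r_0))$. Given $A=a$, we have $S=Z$ and $\pi_S=\omega_Z/F(Z)$.

Since $\mathbb E\,\omega_Z(\mathbb B(0,r_0))=1$, this mass exceeds $400$ with probability at most $1/400$. Outside that event and $\mathcal E_1$, we have $F(Z)\le M$. Outside $\mathcal E_2$ as well, $Z$ is regular. So $\omega$ is $(M,\eta,m,r)$-regular, and Lemma 5 gives a function $\chi$ with

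$$\mathbf 1_{\mathbb B(0,r_0)}\le\chi\le1,\qquad N_t(\chi h\omega)\le5003\,e^{2r_0^2}\eta.$$

Now observe $S_t=Z/\sqrt t$ instead. Let $G$ and $F_t$ be the integrals of $e^{\sqrt t\langle b,Z\rangle-t|b|^2/2}$ against $\chi h\omega$ and $\omega$. Then

$$\big|\mathbb E[h(A)|S_t]\big|\le\frac{|G|}{F_t}+\big(\text{posterior mass outside }\mathbb B(a,r_0)\big).$$

Jensen's inequality on $\mathbb B(0,r_0)$ gives $F_t\ge e^{\sqrt t\langle\bar b,Z\rangle-tr_0^2/2}$ for some $|\bar b|\le r_0$. Hence $\mathbb E[1/F_t]\le e^{tr_0^2}$. As $|G|\le F_t$, the Cauchy–Schwarz inequality yields

$$\mathbb E\frac{|G|}{F_t}\le\mathbb E\sqrt{\frac{|G|}{F_t}}\le\sqrt{N_t(\chi h\omega)\,e^{tr_0^2}}\le\frac\delta4.$$

Averaged over $a\sim\mu$, the posterior mass outside $\mathbb B(a,r_0)$ is at most $2\operatorname{mmse}(t)/r_0^2\le4B/r_0^2$, by (S2). Therefore $N_t(h\mu)\le(0.33+0.25+10^{-4})\delta$, which proves the Claim.

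**Part (b).** Let $\epsilon'=\epsilon_0(6B/\delta,t,\delta/3)$, and define $\epsilon$ by $\sqrt{2\epsilon}=\delta\epsilon'/3$. By (S3) and Markov's inequality, the pairs $(y,y')$ with $I_\mu(A;S_2|S_1)>6B/\delta$ have probability at most $\delta/3$. So do the pairs with $N_1(h\mu)>\epsilon'$. All other pairs have $N_t(h\mu)\le\delta/3$ by the Claim. Hence $\operatorname{Leak}(t)\le\delta$.

**Part (a).** Draw an independent copy $Y'$ of the label. Given $(Y,Y')=(y,y')$, let $(\tilde A,\tilde S)$ have the law of $(A,S_t)$ in class $y'$. Couple it to $(A,S_t)$ so that $\Pr[\tilde S\ne S_t]$ equals the total variation distance. The conditional law of $\tilde A$ does not involve $y$, so $\tilde A$ is independent of $Y$.

Let $\hat a$ be the posterior mean at level $t$ under the two-class prior $\mu$. Given $(y,y')$,

$$\mathbb E\big[|A-\tilde A|^2;\,S_t=\tilde S\big]\le2\,\mathbb E|A-\hat a(S_t)|^2+2\,\mathbb E|\tilde A-\hat a(\tilde S)|^2=4\operatorname{mmse}_\mu(t).$$

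By (S2), $\operatorname{mmse}_\mu(t)\le2H_\mu(A|S_1)/(t-1)$. Using (S3) and Markov's inequality, we obtain

$$\Pr\big[|A-\tilde A|>\delta\big]\le\operatorname{Leak}(t)+\frac{16B}{(t-1)\delta^2}.\tag{S4}$$

We may assume $\delta<1$. Take $t=1+32B/\delta^3$. Since $D\le H(X|S,Y)\le B$, part (b) makes the first term at most $\delta/2$. $\square$

### 1.4. Proof of Theorem 3

*Proof.* Put $s=1-\theta/2$. For a pair of classes, let $\pi$ be the posterior given $S_s$ under $\mu$. Let $P$ be the orthogonal projection onto an affine subspace of dimension at most $n$, chosen from $\pi$. Lemma 6 gives, for every $\Lambda>0$,

$$N_t(h\pi)\le N_t\big(h\pi-P_\#(h\pi)\big)+\frac{\sqrt{12nt}}\Lambda+e^{n\Lambda^2/\theta}N_{\theta/2}(h\pi).$$

Let $\Delta$ be the average of the first term over $S_s$ and the pair. Take $\Lambda^2=432\,nt/\delta^2$. By (S1),

$$\operatorname{Leak}(t)\le\Delta+\frac\delta6+\exp\Big(\frac{432\,n^2t}{\theta\delta^2}\Big)\sqrt{2I(S;Y)}.\tag{S5}$$

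(a) Project onto the span of the atoms of $\pi$ with mass at least $1/n$. By (S3), the remaining atoms have expected total mass at most $2B/\log n$. Hence $\Delta\le4B/\log n$.

Take $n=\lceil e^{24B/\delta}\rceil$ and $t=1+32B/\delta^3$. Then $\Delta\le\delta/6$ and $n^2t/\delta^2\le e^{O(B/\delta)}$. For large $C$, (S5) gives $\operatorname{Leak}(t)\le\delta/2$. Since $H(X|S,Y)\le H(X|S_{1-\theta},Y)\le B$, the conclusion follows from (S4).

(b) By (S2) and the chain rule,

$$\tfrac\theta4\operatorname{mmse}_\mu(s)\le I_\mu(A;S_s|S_{1-\theta})\le I(J;S_1)+\tfrac\theta4\operatorname{mmse}_\mu(1-\theta\,|J).$$

Hence $\mathbb E_{y,y'}\operatorname{mmse}_\mu(s)\le B+4\operatorname{Leak}(1)/\theta\le2B$ when $C$ is large.

Centre $\pi$ at its mean and put $R^2=16B/\delta$. The mass outside $\mathbb B(0,R)$ has mean at most $\delta/8$, so it contributes at most $\delta/4$ to $\Delta$. Apply Lemma 3 to the rest of $\pi$, with $n=\lceil(16\,tR^2e^{tR^2}/\delta^2)^2\rceil$. This part also contributes at most $\delta/4$. Now $n^2t/\delta^2\le e^{O(Bt/\delta)}$, and (S5) gives $\operatorname{Leak}(t)\le\delta$ for large $C$. $\square$

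### 1.5. Auxiliary Lemmas

No constant in this section depends on $K$.

**Lemma 1 (The posterior lies in few balls).** *Let $I(A;S_2|S_1)\le B$ with $B\ge1$. Let $r\ge1$, let $m\ge2$ be an integer, and put $\alpha=4B/r^2+2B/\log m$. Then*

$$\Pr\big[\pi_S(\mathbb B(A,r))<1/m\big]\le\alpha.$$

*Moreover, there are $m$ balls of radius $3r$ with rational centres, depending on $S$, outside which $\pi_S$ has expected mass at most $\alpha$.*

*Proof.* Draw $A'$ from the posterior given $S_2$, conditionally independently of $(A,S_1)$. Then $\mathbb E|A-A'|^2=2\operatorname{mmse}(2)\le4B$, and $I(A;A'|S_1)\le B$ by data processing. Given $S=S_1$, both $A$ and $A'$ have law $\pi_S$.

Let $\mathcal E$ be the event that $|A-A'|\le r$ and $\pi_S(\mathbb B(A,r))<1/m$. If $A$ and $A'$ were conditionally independent given $S$, it would have probability at most $1/m$. Data processing for relative entropy gives $\Pr[\mathcal E]\log m\le B+\log2\le2B$. Adding $\Pr[|A-A'|>r]\le4B/r^2$ proves the first statement.

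Let $\mathcal H=\{b:\pi_S(\mathbb B(b,r))\ge1/m\}$. A maximal family of disjoint balls of radius $r$ centred in $\mathcal H$ has at most $m$ members, and their doubles cover $\mathcal H$. Enlarging the radius to $3r$ lets us take rational centres. Finally, $\mathbb E\,\pi_S(\mathcal H^c)=\Pr[A\notin\mathcal H]\le\alpha$. $\square$

**Lemma 2 (Splitting the distant mass).** *For $M,m,r\ge1$ and $\eta\in(0,1)$ there are $L$ and $R_0$ with the following property. If $\omega$ is $(M,\eta,m,r)$-regular and $R\ge R_0$, then $\{|b|>R\}$ has a Borel partition $U_1,\dots,U_L$, and there are numbers $\tau_l\ge0$, such that*

$$\sum_l\tau_l\le5000\eta,\qquad\gamma\{z:\omega_z(U_l)\le\tau_l\}\ge0.95\quad\text{for every }l.$$

*Proof.* Set

$$v=\frac{rM}\eta,\qquad L=\Big\lceil\frac{12m^2M}\eta\Big\rceil,\qquad R_0=Lv+2r+\frac{Mm}\eta\log\frac{Mm}\eta.$$

Let $\xi,z,z'$ be independent standard Gaussian vectors. Let $U_l$ consist of the points $b$ with $|b|>R$ and $\lfloor\langle\xi,b\rangle/v\rfloor\equiv l\pmod L$. Define

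$$X_l(z)=\omega_z(U_l)\,\mathbf 1\{z\text{ regular}\},\qquad \Omega=\sum_l\min\{X_l(z),X_l(z')\}.$$

Always $\Omega\le M$. We show that $\mathbb E\,\Omega\le8\eta$.

For regular $z$, discard the covering balls whose $\omega_z$-mass is below $\eta/m$, and those whose centre has norm below $R-r$. Let $\mathcal C(z)$ be the set of remaining centres. The remaining balls cover $\{|b|>R\}$ up to $\omega_z$-mass $2\eta$. Assign each covered point to one ball containing it. We may assume that both $z$ and $z'$ are regular, since otherwise $\Omega=0$.

*Close centres.* Suppose that $|c-c'|<Lv$ for some $c\in\mathcal C(z)$ and $c'\in\mathcal C(z')$. Then

$$\eta/m\le\omega_z\big(\mathbb B(c',Lv+r)\big)\le M.\tag{S6}$$

Condition on $z'$ and fix $c'\in\mathcal C(z')$. As $z$ moves in the direction $c'/|c'|$, the logarithm of the mass in (S6) increases at rate at least $R-Lv-2r$. On each line in that direction, (S6) therefore holds only on an interval of length at most $\log(Mm/\eta)/(R-Lv-2r)\le\eta/(Mm)$. Summing over at most $m$ centres $c'$, close centres occur with probability at most $\eta/M$. They contribute at most $\eta$ to $\mathbb E\,\Omega$.

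*Separated centres.* Fix $z,z'$ such that all these distances are at least $Lv$. Call a point $b$ assigned to $c$ *stray* if $|\langle\xi,b-c\rangle|>v$. This has probability at most $r/v=\eta/M$. So each of the two measures has expected stray mass at most $\eta$.

If non-stray points assigned to $c$ and $c'$ lie in the same $U_l$, then $\langle\xi,c-c'\rangle$ is within $3v$ of $Lv\mathbb Z$. The density $p$ of this Gaussian variable is unimodal and at most $1/(Lv)$. Consequently

$$\sum_{k\in\mathbb Z}p(x+kLv)\le\frac1{Lv}+\max p\le\frac2{Lv},$$

and the event has probability at most $12/L$. The at most $m^2$ such events contribute at most $12m^2M/L\le\eta$ in expectation. If none of them occurs, $\Omega$ is at most $4\eta$ plus the two stray masses.

Altogether, $\mathbb E\,\Omega\le\eta+\eta+4\eta+2\eta=8\eta$. Fix $\xi$ with $\mathbb E_{z,z'}\Omega\le8\eta$, and put $\tau_l=625\,\mathbb E\min\{X_l(z),X_l(z')\}$. These numbers sum to at most $5000\eta$. By independence and Markov's inequality, $\Pr[X_l>\tau_l]^2\le1/625$. Thus $X_l\le\tau_l$ with probability at least $0.96$. Removing the irregular points leaves probability at least $0.95$. $\square$

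**Lemma 3 (Dimension reduction in a ball).** *Let $\nu$ be a measure of mass at most $M'$ on $\mathbb B(0,R)$, and let $t\ge1$. For each $n\ge1$ there is a subspace $E$ of dimension $\min\{n,K\}$ with the following properties. Write $P$ for the projection onto $E$, $Q=I-P$, and $\kappa=tR^2e^{tR^2}M'^2/\sqrt n$. For every measurable $g$ with $|g|\le1$,*

$$N_t\big(g\nu-P_\#(g\nu)\big)^2\le\kappa,\qquad\operatorname{Var}_w\int g(b)\,e^{\langle b,w\rangle-|Qb|^2/2}\,\nu(db)\le\kappa,$$

*where $w$ is standard Gaussian in $E^\perp$.*

*Proof.* The matrix $\Gamma=\int bb^\top d\nu$ has trace at most $M'R^2$. Let $E$ be spanned by its leading $\min\{n,K\}$ eigenvectors. The other eigenvalues are at most $M'R^2/n$, so $\|Q\Gamma Q\|_{\rm HS}\le M'R^2/\sqrt n$. By the Cauchy–Schwarz inequality,

$$\iint|\langle Qb,Qb'\rangle|\,d\nu\,d\nu\le M'\,\|Q\Gamma Q\|_{\rm HS}\le M'^2R^2/\sqrt n.$$

Comparing first and second moments in the definition of $N_t$ gives $N_t(\rho)^2\le\iint e^{t\langle b,b'\rangle}d\rho\,d\rho$. For $\rho=g\nu-P_\#(g\nu)$, the right side equals

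$$\iint g(b)g(b')\big(e^{t\langle b,b'\rangle}-e^{t\langle Pb,Pb'\rangle}\big)\,d\nu\,d\nu.$$

The variance equals $\iint g(b)g(b')(e^{\langle Qb,Qb'\rangle}-1)\,d\nu\,d\nu$. Both integrands are bounded in absolute value by $te^{tR^2}|\langle Qb,Qb'\rangle|$. $\square$

**Lemma 4 (Local uniqueness in bounded dimension).** *For all $n,M,G,\eta>0$ there is an $\epsilon_2>0$ with the following property. Let $\rho$ be a signed measure on $\mathbb R^k$, $k\le n$, such that*

$$\sup_{|u|\le1}\int e^{\langle x,u\rangle}d|\rho|\le M,\qquad\int_{|u|\le1}\Big|\int e^{\langle x,u\rangle}d\rho\Big|\,\gamma(du)\le\epsilon_2.$$

*Then $|\int\Psi\,d\rho|\le\eta$ for every $\Psi$ whose supremum norm and Lipschitz constant are at most $G$.*

*Proof.* Otherwise there is a sequence of counterexamples with a common $k$ and $\epsilon_2\to0$. Their positive and negative parts have bounded mass and are tight, so both converge weakly along a subsequence. By uniform integrability, their Laplace transforms converge for $|u|<1$. By Fatou's lemma and continuity, the two limit measures have the same Laplace transform on that ball. Hence they are equal. Weak convergence of finite positive measures is uniform over bounded Lipschitz classes, which gives a contradiction. $\square$

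**Lemma 5 (Removing the distant mass).** *For $t\ge2$, $r_0,M,m,r\ge1$ and $\eta\in(0,1)$ there is an $\epsilon_1>0$ with the following property. Suppose that $\omega$ is $(M,\eta,m,r)$-regular, $|h|\le1$, and*

$$\mathbb E\,\frac{|\int h\,d\omega_Z|}{F(Z)}\le\epsilon_1.$$

*Then there is a function $\chi$ with $\mathbf 1_{\mathbb B(0,r_0)}\le\chi\le1$ and $N_t(\chi h\omega)\le5003\,e^{2r_0^2}\eta$.*

*Proof.* Apply Lemma 2 with $R=\max\{R_0,r_0\}$. The sets

$$C_0=\{z:F(z)\le M\},\qquad C_l=\{z:\omega_z(U_l)\le\tau_l\}\quad(1\le l\le L)$$

are closed and convex, and each has Gaussian measure at least $0.95$.

We will use the fact that a closed convex set of Gaussian measure at least $0.85$ contains $\mathbb B(0,1)$. Otherwise it would lie in a half-space $\{\langle z,e\rangle\le1\}$ with $|e|=1$, whose measure is below $0.85$. In particular $F(0)\le M$, so $\omega(\mathbb B(0,R))\le M':=Me^{R^2/2}$.

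*Step 1: reduction to one test function.* Put $c_0=3^{-(L+1)}$. Apply Lemma 3 to the restriction $\nu$ of $\omega$ to $\mathbb B(0,R)$, with $n$ so large that $\kappa\le c_0\eta^2/4$. Let $\chi_0:E\to[0,1]$ be 1-Lipschitz, equal to $1$ on $\mathbb B(0,r_0)$ and to $0$ outside $\mathbb B(0,2r_0)$. Define

$$\chi(b)=\mathbf 1\{|b|\le R\}\,\chi_0(Pb).$$

This equals $1$ on $\mathbb B(0,r_0)$. Working in $E$, let $\psi$ be the sign of $P_\#(\chi h\omega)*\varphi_t$, and put $\Psi=\chi_0\cdot(\psi*\varphi_t)$. Then $|\Psi|\le1$, and $\Psi$ is $(1+\sqrt t)$-Lipschitz. Lemma 3 gives

$$N_t(\chi h\omega)\le\eta+N_t\big(P_\#(\chi h\omega)\big)=\eta+\mathcal J,\qquad\mathcal J=\int\Psi(Pb)\,h(b)\,\nu(db).\tag{S7}$$

*Step 2: a slice with little distant mass.* For $0\le l\le L$, let

$$W_l=\{w\in E^\perp:\ w+u\in C_l\text{ and }-w+u\in C_l\text{ for all }u\in E\text{ with }|u|\le1\}.$$

This set is closed, convex and symmetric. By Fubini's theorem and Markov's inequality, the section $\{u\in E:w+u\in C_l\}$ has Gaussian measure at least $0.85$ for a set of $w$ of measure at least $2/3$. Each such section contains the unit ball of $E$. Applying this to $w$ and $-w$ gives $\gamma(W_l)\ge1/3$. Repeated use of the Gaussian correlation inequality in $E^\perp$ now yields

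$$\gamma(W_0\cap\dots\cap W_L)\ge c_0.$$

Define

$$\mathcal J(w)=\int\Psi(Pb)\,h(b)\,e^{\langle b,w\rangle-|Qb|^2/2}\,\nu(db).$$

Its mean is $\mathcal J$. By Lemma 3 and Chebyshev's inequality, $|\mathcal J(w)-\mathcal J|\le\eta$ outside a set of measure $c_0/4$. By the hypothesis and Markov's inequality,

$$\int_E\frac{|\int h\,d\omega_{w+u}|}{F(w+u)}\,\gamma(du)\le\frac{4\epsilon_1}{c_0}\tag{S8}$$

outside another set of measure $c_0/4$. Fix $w\in\bigcap_lW_l$ outside both sets. Then

$$\omega_w\{|b|>R\}\le5000\eta,\qquad F(w+u)\le M\ \text{ for }u\in E,\ |u|\le1.\tag{S9}$$

*Step 3: deconvolution on the slice.* Let $\rho=P_\#(h\omega_w)$. Its Laplace transform at $u\in E$ is exactly $\int h\,d\omega_{w+u}$, and that of $|\rho|$ is at most $F(w+u)$.

Put $\tilde\Psi(x)=\Psi(x)e^{|x|^2/2}$. It is bounded by $e^{2r_0^2}$, and its Lipschitz constant is bounded in terms of $r_0$ and $t$. Take the corresponding $\epsilon_2$ from Lemma 4, and set $\epsilon_1=c_0\epsilon_2/(4M)$. This depends only on the stated parameters. By (S8), (S9) and Lemma 4, $|\int\tilde\Psi\,d\rho|\le\eta$. On the other hand,

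$$\int\tilde\Psi\,d\rho=\mathcal J(w)+\int_{|b|>R}\tilde\Psi(Pb)\,h(b)\,\omega_w(db).$$

By (S9), the last integral is at most $5000\,e^{2r_0^2}\eta$ in absolute value. Hence $\mathcal J\le2\eta+5000\,e^{2r_0^2}\eta$, and (S7) completes the proof. $\square$

**Lemma 6 (Fourier deconvolution).** *Let $\rho$ be a signed measure on $\mathbb R^k$, $k\le n$, with $|\rho|$ of mass at most $1$. For all $t,u,\Lambda>0$,*

$$N_t(\rho)\le\frac{\sqrt{12nt}}\Lambda+e^{n\Lambda^2/(2u)}N_u(\rho).$$

*Proof.* Let $j$ be the probability density on $\mathbb R$ proportional to $(\sin(\Lambda x/4)/x)^4$. It has variance $12/\Lambda^2$, and its Fourier transform is supported in $[-\Lambda,\Lambda]$. Bernstein's inequality for band-limited functions gives $\|j^{(i)}\|_{L^1}\le\Lambda^i$. Therefore

$$f=\sum_{i\ge0}\frac{(-1)^i}{(2u)^i\,i!}\,j^{(2i)}$$

satisfies $\|f\|_{L^1}\le e^{\Lambda^2/(2u)}$, and taking Fourier transforms shows that $f*\varphi_u=j$. Tensorizing,

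$$\|\rho*j^{\otimes k}\|_{L^1}\le e^{n\Lambda^2/(2u)}N_u(\rho).$$

Translation by $x$ changes $\varphi_t$ by at most $\sqrt t\,|x|$ in $L^1$. Hence $\|\varphi_t-j^{\otimes k}*\varphi_t\|_{L^1}\le\sqrt{12nt}/\Lambda$. The triangle inequality and Young's convolution inequality finish the proof. $\square$
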